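# Additive Pricing Rules and Minimal Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study rules that price all bounded claims in all locally bounded semimartingale markets admitting an equivalent local martingale measure of finite entropy. We require only that cash is priced at par, that prices add up over successive independent markets, and that a liability preferred to another by every expected utility maximizer is not dearer. We prove that on all markets satisfying a logarithmic moment condition, such a rule is one fixed mixture of exponential utility indifference prices, with risk aversions in $[0,\infty]$. On these markets, a linear rule must use the minimal entropy martingale measure, and a time-consistent rule must use a single risk aversion. The proof rests on a comparison theorem for such markets: if all exponential investors agree on two claims, then up to an arbitrarily small payment all investors agree, once suitable independent markets are added. An example shows that the representation can fail without the moment condition.

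**Key words:** incomplete markets, pricing rules, exponential utility, relative entropy, minimal entropy martingale measure, additivity, background markets

**MSC 2020 Classification Numbers:** 91G20, 91B16, 60G48

## 0. Introduction

In an incomplete market, absence of arbitrage does not determine prices, and each hedging criterion brings its own valuation and its own martingale measure. For exponential utility with risk aversion $\alpha$, the hedging problem was solved by duality in Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker (2002), cited below as DGRSSS. The seller's indifference price of a claim $B$ is

$$p_\alpha(B)=\sup_Q\Big(E_Q[B]-\frac1\alpha\big(H(Q|P)-H(Q^E|P)\big)\Big),\tag{0.1}$$

where $Q$ runs through the local martingale measures with finite relative entropy $H(Q|P)$, and $Q^E$ is the one with minimal entropy. This formula results from choosing one particular utility function. We ask whether entropy and $Q^E$ can be obtained without making any such choice.

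Consider a rule which quotes a price $\pi(M,B)$ for every bounded claim $B$ in every market $M$ of the type studied in DGRSSS. We impose three requirements. A sure payment $c$ costs $c$. Prices of claims from independent markets add up. If every investor, after hedging optimally, is at least as well off owing $B$ as owing $B'$, then $B$ does not cost more than $B'$. We assume neither convexity nor continuity, the rule need not come from expected utility, and the investors need not be risk averse.

Our first result is that there is a unique probability measure $\mu$ on $[0,\infty]$ with

$$\pi(M,B)=\int_{[0,\infty]}p_\alpha(M,B)\,\mu(d\alpha)\tag{0.2}$$

in every market where $\log(dQ^E/dP)$ is in $L^2(Q^E)\cap L^1(P)$. We call these markets regular. The endpoints in (0.2) are the $Q^E$-expectation and the superreplication price. In regular markets, a linear rule must therefore use $Q^E$, and we show that a time-consistent rule must be (0.1) or one of its two limits.

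Our second result explains why other utility functions leave no trace in (0.2). Suppose that $p_\alpha(B)\le p_\alpha(B')$ for all $\alpha$ in a regular market $M$, and let $\varepsilon>0$. We construct two markets independent of $M$, one open before it and one after it, such that *every* investor with access to all three prefers owing $B-\varepsilon$ to owing $B'$.

The idea is that the dual problem for any concave utility has a *weighted* entropy as its penalty, the weight being the risk tolerance. The later market makes this weight almost nonincreasing as a function of marginal utility. The earlier market lets the pricing measure choose the level of marginal utility at which $M$ is entered. At the levels it chooses, the weight turns out to be almost constant, and a constant weight gives (0.1).

Section 1 contains the setup, the three main theorems and a discussion of earlier work. Section 2 deduces Theorems 1 and 2 from Theorem 3 and provides results on weighted entropies. Theorem 3 is proved in section 3. Section 4 gives the characterization of $Q^E$ and two examples which delimit the results.

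## 1. The key characterization

A *market* $M$ consists of a probability space $(\Omega,\mathcal F,P)$, a finite horizon $T$, a filtration satisfying the usual conditions with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$, and a locally bounded $\mathbb R^d$-valued semimartingale $X$ of discounted prices. We write $\mathbb P_a$ and $\mathbb P_e$ for the absolutely continuous and the equivalent local martingale measures, $Z^Q:=dQ/dP$, and $\mathbb P_f$ for the set of $Q\in\mathbb P_a$ with $H(Q|P):=E[Z^Q\log Z^Q]<\infty$. It is part of the definition of a market that

$$\mathbb P_f\cap\mathbb P_e\ne\emptyset.\tag{1.1}$$

By Frittelli (2000), $H(\cdot|P)$ then has a unique minimizer $Q^E$ in $\mathbb P_a$, and $Q^E\in\mathbb P_e$. We denote its density by $Z^E$ and its entropy by $h$.

**Definition.** A market is *regular* if

$$E_{Q^E}\big[(\log Z^E)^2\big]+E\big[|\log Z^E|\big]<\infty.\tag{1.2}$$

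This holds if $\Omega$ is finite, and more generally if $(Z^E)^{1+r}+(Z^E)^{-r}\in L^1(P)$ for some $r>0$.

A *claim* is an element $B$ of $L^\infty$, viewed as a liability. Let $\mathcal G$ be the space of final values of those stochastic integrals $G(\vartheta)=\int\vartheta\,dX$ which are bounded uniformly in $t$ and $\omega$; these come from the space $\Theta_3$ of DGRSSS. Because $X$ is locally bounded,

$$\mathcal Z:=\{Z\in L^1_+\mid E[ZG]=0\text{ for all }G\in\mathcal G\}=\{zZ^Q\mid z\ge0,\ Q\in\mathbb P_a\}.$$

A *utility function* is any nondecreasing $U:\mathbb R\to\mathbb R$. Initial capital can be absorbed into $U$, so the value of the hedging problem is

$$J(U;M,B):=\sup_{G\in\mathcal G}E[U(G-B)]\in(-\infty,+\infty].$$

We write $B\preceq B'$ in $M$ if $J(U;M,B)\ge J(U;M,B')$ for every utility function $U$.

The *concatenation* $M_1\otimes M_2$ is the market in which one first trades in $M_1$ and then in an independent copy of $M_2$. It lives on the product probability space, has horizon $T_1+T_2$ and prices $(X^1_{t\wedge T_1},X^2_{(t-T_1)^+})$, and its filtration is the usual augmentation of $\mathcal F^1_{t\wedge T_1}\otimes\mathcal F^2_{(t-T_1)^+}$. Claims in the factors are viewed as claims in the product. We omit brackets in repeated products.

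**Definition.** A *pricing rule* assigns a real number $\pi(M,B)$ to each market $M$ and each claim $B$ in $M$ in such a way that

- **(A1)** $\pi(M,c)=c$ for constants $c$;
- **(A2)** $\pi(M_1\otimes M_2,B_1+B_2)=\pi(M_1,B_1)+\pi(M_2,B_2)$ for claims $B_i$ in $M_i$;
- **(A3)** $\pi(M,B)\le\pi(M,B')$ whenever $B\preceq B'$ in $M$.

Note that (A3) only compares claims within one market. Allowing nonconcave $U$ makes this axiom weaker.

For $0<\alpha<\infty$, define $p_\alpha(B)=p_\alpha(M,B)$ by (0.1) with $Q\in\mathbb P_f$, and put

$$p_0(B):=E_{Q^E}[B],\qquad p_\infty(B):=\sup_{Q\in\mathbb P_f}E_Q[B]=\sup_{Q\in\mathbb P_a}E_Q[B].\tag{1.3}$$

The two suprema agree because $\mathbb P_f$ is dense in $\mathbb P_a$ in total variation; see Kabanov/Stricker (2001) or Lemma 7 of DGRSSS.

The curve $\alpha\mapsto p_\alpha(B)$ is nondecreasing and continuous on $[0,\infty]$. Indeed, as a function of $1/\alpha\in[0,\infty)$ it is finite, convex and lower semicontinuous. At $\alpha=0$, the inequality $H(Q|P)-h\ge H(Q|Q^E)$ of Csiszár (1975) and Pinsker's inequality give $0\le p_\alpha(B)-p_0(B)\le\frac\alpha2\|B\|_\infty^2$.

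**Theorem 1.** *For every pricing rule $\pi$, there is a unique probability measure $\mu$ on $[0,\infty]$ such that (0.2) holds for all regular markets $M$ and all claims $B$ in $M$. Conversely, (0.2) defines a pricing rule for every probability measure $\mu$.*

We call $\pi$ *time-consistent* if, for all markets $M_1,M_2$ with finitely many states and all claims $B$ in $M_1\otimes M_2$, the price of $B$ equals the price in $M_1$ of the claim $\omega_1\mapsto\pi(M_2,B(\omega_1,\cdot))$.

**Theorem 2.** *Let $\pi$ be a pricing rule and $\mu$ the measure from Theorem 1.*

1. *If $\pi(M,-B)=-\pi(M,B)$ for all $M,B$, then $\mu=\delta_0$.*
2. *If $\pi(M,2B)=2\pi(M,B)$ for all $M,B$, then $\mu$ is concentrated on $\{0,\infty\}$.*
3. *If $\pi$ is time-consistent, then $\mu$ is a point mass.*

Both theorems follow from a comparison result.

**Theorem 3.** *For claims $B,B'$ in a regular market $M$, the following are equivalent:*

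1. *$p_\alpha(B)\le p_\alpha(B')$ for all $\alpha\in[0,\infty]$.*
2. *For every $\varepsilon>0$, there are markets $M_-$ and $M_+$ such that $B-\varepsilon\preceq B'$ in $M_-\otimes M\otimes M_+$.*

The markets $M_\pm$ carry no claims and do not depend on the investor.

**Remark.** We indicate how these results relate to earlier work.

Gerber (1974) studies premium principles that are additive over independent risks. Goovaerts/Kaas/Laeven/Tang (2004) obtain mixtures of exponential premiums, but take monotonicity with respect to exponential premiums as an axiom.

Mu/Pomatto/Strack/Tamuz (2024) is the closest predecessor. They prove that every monotone additive statistic of bounded random variables is a mixture of the functionals $\frac1\alpha\log E[e^{\alpha B}]$ over $\alpha\in[-\infty,\infty]$. We adopt their plan of first proving a comparison result with an auxiliary independent object and then applying the Riesz representation theorem. Their setting has no trading, so that no martingale measure has to be selected. In ours, each investor reoptimizes when a claim or a market is added, and we must compare value functions of incomplete markets instead of two distributions. The geometric series of convolutions in section 3 is a device also used to construct background noise in Pomatto/Strack/Tamuz (2020).

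Kupper/Schachermayer (2009) characterize entropic risk measures by law invariance and time consistency, again without trading; part 3 of Theorem 2 is a counterpart for markets. Pelsser/Stadje (2014) axiomatize market-consistent evaluations, with the pricing of financial risk given in advance. Csiszár (1991) derives entropy minimization from axioms on statistical inference.

Becherer (2003) establishes many properties of $p_\alpha$, including its limits and its behaviour for independent risks. Dhaene/Stassen/Devolder/Vellekoop (2015) show that $Q^E$ preserves independence of separately traded risks. These results go in the direction of the easy half of Theorem 1.

Finally, our market $M_-$ is inspired by the one-period example in section 5 of Kramkov/Schachermayer (1999), where the dual optimizer for logarithmic utility loses mass.

To our knowledge, the new contributions are Theorem 3 and the resulting necessity of the entropic penalty and of $Q^E$ in regular incomplete markets.

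## 2. Reducing the problem

We begin with two standard facts and include their short proofs. For a concave utility function $U$, its *conjugate* is $V(z):=\sup_y(U(y)-yz)$, $z\ge0$. The first lemma is a version of the duality in Bellini/Frittelli (2002).

**Lemma 4.** *For a concave utility function $U$, we have $J(U;M,B)=\min_{Z\in\mathcal Z}E[V(Z)-ZB]$.*

**Proof.** The inequality "$\le$" is clear, so let $J:=J(U;M,B)$ be finite. Separating the open convex set $\{(f,r)\in L^\infty\times\mathbb R\mid r<E[U(f-B)]\}$ from $\mathcal G\times\{J\}$ gives a continuous linear functional $\ell$ which vanishes on $\mathcal G$ and satisfies

$$E[U(f-B)]-\ell(f)\le J\qquad\text{for all }f\in L^\infty.$$

It is positive because $U$ is nondecreasing. For $A_n\downarrow\emptyset$, the choice $f=-mI_{A_n}$ yields $m\lim_n\ell(I_{A_n})\le J-E[U(-B)]$ for every $m$. Hence $\ell$ is countably additive and has a density $Z\in\mathcal Z$. Taking $f=B+g$ and maximizing over simple functions $g$ gives $E[V(Z)-ZB]\le J$ by monotone convergence. **q.e.d.**

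In particular,

$$J(U(y+\cdot);M,B)=\min_{z\ge0}\big(yz+V_B(z)\big),\qquad V_B(z):=\inf_{Q\in\mathbb P_a}\big(E[V(zZ^Q)]-zE_Q[B]\big).\tag{2.1}$$

The function $V_B$ is convex, being the infimum of a convex functional over $\{Z\in\mathcal Z\mid E[Z]=z\}$. It therefore agrees with the conjugate of the left-hand side in the interior of its domain. For $U(y)=-e^{-\alpha y}$, minimizing over $z$ recovers the duality of DGRSSS,

$$\inf_{G\in\mathcal G}\log E\big[e^{\alpha(B-G)}\big]=\alpha p_\alpha(B)-h.\tag{2.2}$$

**Lemma 5.** *Let $U$ be a utility function and $u(y):=J(U(y+\cdot);M_2,B_2)$. If $u$ is finite and continuous, or identically $+\infty$, then*

$$J(U;M_1\otimes M_2,B_1+B_2)\ge J(u;M_1,B_1).$$

*If $U$ is concave, the assumption on $u$ holds and we have equality.*

**Proof.** Fix $G_1\in\mathcal G(M_1)$ and round $G_1-B_1$ down to a simple function $\sum_iy_iI_{A_i}$. Choose $G_{2,i}\in\mathcal G(M_2)$ almost optimal for $u(y_i)$. Then $G_1+\sum_iI_{A_i}G_{2,i}$ is in $\mathcal G(M_1\otimes M_2)$, and refining the rounding gives the inequality.

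If $U$ is concave, so is $u$, and we may assume that $u$ is finite. Take $G\in\mathcal G(M_1\otimes M_2)$ and let $G_1\in\mathcal G(M_1)$ be the gain up to time $T_1$. For $Q_2\in\mathbb P_a(M_2)$, the gains after $T_1$ form a bounded martingale under $P_1\otimes Q_2$. So for every $Z\in\mathcal Z(M_2)$,

$$E\big[U(G-B_1-B_2)\,\big|\,\mathcal F^1\big]\le(G_1-B_1)E[Z]+E[V(Z)-ZB_2].$$

By Lemma 4, countably many of the affine functions $y\mapsto yE[Z]+E[V(Z)-ZB_2]$ suffice to touch $u$ from above at all rational points. Their infimum is $u$. Hence the left-hand side is at most $u(G_1-B_1)$. **q.e.d.**

For exponential $U$, Lemma 5 shows that the quantity in (2.2) is additive under concatenation. Taking $B_1=B_2=0$, we see that $h$ is additive, so the minimal entropy martingale measure of $M_1\otimes M_2$ is $Q_1^E\otimes Q_2^E$. Thus concatenation preserves regularity, and $p_\alpha$ satisfies (A2). Axiom (A1) is clear and (A3) follows from (2.2). All three axioms pass to limits and mixtures. This proves the converse part of Theorem 1, and also the implication from 2 to 1 in Theorem 3.

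**Proof of Theorem 1, given Theorem 3.** Let $M,M'$ be regular and suppose that $p_\alpha(M,B)\le p_\alpha(M',B')$ for all $\alpha$. The same inequalities hold for $B$ and $B'$ as claims in $M\otimes M'$. By Theorem 3, we have $B-\varepsilon\preceq B'$ in some market $M_-\otimes M\otimes M'\otimes M_+$. Viewing $-\varepsilon$ as a claim in $M_-$, we get $\pi(M,B)-\varepsilon\le\pi(M',B')$ from (A1)–(A3). Hence $\pi(M,B)\le\pi(M',B')$.

Let $\mathcal S\subseteq C[0,\infty]$ be the set of curves $p_\cdot(M,B)$ with $M$ regular. It contains the constants and is closed under addition. We have shown that $\ell(p_\cdot(M,B)):=\pi(M,B)$ is well defined, monotone and additive on $\mathcal S$.

Extend $\ell$ to the rational vector space of all $(f-g)/n$, with $f,g\in\mathcal S$ and $n\in\mathbb N$, by the value $(\ell(f)-\ell(g))/n$. This is well defined and monotone, since $(f-g)/n\le(f'-g')/n'$ means that $n'f+ng'\le nf'+n'g$. As $\ell(c)=c$ for constants, we obtain $|\ell(f)|\le\|f\|_\infty$. By continuity and the Hahn–Banach theorem, $\ell$ extends to a linear functional on $C[0,\infty]$ with $\|\ell\|=\ell(1)=1$. Such a functional is given by a probability measure $\mu$.

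For uniqueness, take $r>0$ and a two-state market with constant $X$, where $B_n=n$ with probability $e^{-rn}$ and $B_n=0$ otherwise. Then $p_\alpha(B_n)/n$ converges boundedly to $(1-r/\alpha)^+$ on $[0,\infty]$. So $\pi$ determines $\int(1-r/\alpha)^+\mu(d\alpha)$ for all $r>0$. These integrals determine the law of $1/\alpha$ on $[0,\infty)$, and hence $\mu$. **q.e.d.**

**Proof of Theorem 2.** Let $M$ be a fair coin toss with constant $X$, and $A$ a nonconstant claim. Then $p_\alpha(A)=\frac1\alpha\log E[e^{\alpha A}]$ is strictly increasing in $\alpha$.

For part 1, note that $p_\alpha(A)+p_\alpha(-A)\ge0$, with equality only for $\alpha=0$. For part 2, note that $p_\alpha(2A)=2p_{2\alpha}(A)\ge2p_\alpha(A)$, with equality only for $\alpha\in\{0,\infty\}$.

For part 3, add a constant to $A$ so that $\pi(M,A)=0$. By time consistency, the claim $B:=I_{\{\text{heads}\}}(\omega_1)A(\omega_2)$ in $M\otimes M$ has price 0. For $0<\alpha<\infty$,

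$$p_\alpha(B)=\frac1\alpha\log\frac{1+e^{\alpha p_\alpha(A)}}2\ge\frac12p_\alpha(A),$$

with equality only if $p_\alpha(A)=0$. The same is true for $p_\infty(B)=p_\infty(A)^+$, while $p_0(B)=\frac12p_0(A)$. Integration shows that $p_\alpha(A)=0$ for $\mu$-almost all $\alpha>0$. Then $0=\pi(M,A)=\mu(\{0\})p_0(A)$. So $\mu$ is concentrated on the unique zero of $\alpha\mapsto p_\alpha(A)$. **q.e.d.**

The rest of this section prepares the proof of Theorem 3. Let $\mathbb P_b\subseteq\mathbb P_f$ be the set of $Q\in\mathbb P_e$ for which $dQ/dQ^E$ is bounded and bounded away from 0. The truncation in the next proof is adapted from Lemma 9 of DGRSSS.

**Lemma 6.** *For $0<\alpha\le\infty$, the supremum defining $p_\alpha(B)$ can be restricted to $\mathbb P_b$.*

**Proof.** It suffices to treat $\alpha<\infty$. We use the following known facts. By (1.10) and (1.11) of DGRSSS, $\log Z^E=h+G_T(\vartheta^E)$ for an integrand $\vartheta^E$. By Kabanov/Stricker (2002), $G(\vartheta^E)$ is a martingale under every measure in $\mathbb P_f$. Hence $H(\cdot|P)-h=H(\cdot|Q^E)$ on $\mathbb P_f$. By Theorem 1 and (1.12) of DGRSSS, the supremum is attained by some $Q\in\mathbb P_f\cap\mathbb P_e$ with $\log Z^Q=\text{const.}+\alpha B+G_T(\vartheta)$, where $G(\vartheta)$ is a $Q$-martingale.

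Let $D$ be the density process of $Q$ with respect to $Q^E$, and $\psi:=\vartheta-\vartheta^E$. Jensen's inequality gives

$$D_t=1\big/E_Q[1/D_T\,|\,\mathcal F_t]\le\exp\big(E_Q[\log D_T\,|\,\mathcal F_t]\big)\le\text{const.}\,e^{G_t(\psi)}.$$

Since $G(\psi)\le G_-(\psi)+|\psi||\Delta X|$ and $X$ is locally bounded, $D$ is dominated by a finite-valued predictable process $\varrho$.

Put $\sigma:=\inf\{t\mid D_t>n\}\wedge T$ and $\tilde D:=\eta+(1-\eta)D^\sigma$, with $n\ge1$ and $0<\eta<1$. This is the density process of some $\tilde Q\in\mathbb P_e$ with $H(\tilde Q|Q^E)\le H(Q|Q^E)$. Moreover, $E_{\tilde Q}[B]\to E_Q[B]$ as $n\to\infty$ and $\eta\to0$. So it is enough to approximate $\tilde Q$.

The processes $D^m:=1+\int I_{\{\varrho\le m\}}\,d\tilde D$ converge to $\tilde D$ uniformly in probability. Stop $D^m$ at $\sigma_m:=\inf\{t\mid|D^m_t-\tilde D_t|>\eta/2\}\wedge T$. Because $D^m$ and $\tilde D-D^m$ have no common jumps, $D^m_t$ is within $\eta/2$ of $\tilde D_t$ or of $\tilde D_{t-}$ for all $t\le\sigma_m$. Therefore

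$$\eta/2\le D^m_{t\wedge\sigma_m}\le n+1+\tilde D_T.$$

The stopped process is also bounded, since it is constant after $\sigma\wedge\sigma_m$, has left limits at most $n+1$ up to that time, and has jumps of size at most $n+m$. Finally, $[D^m,X]=\int I_{\{\varrho\le m\}}\,d[\tilde D,X]$ is a local $Q^E$-martingale. Hence $D^m_{\sigma_m}$ is the $Q^E$-density of some $Q_m\in\mathbb P_b$. Dominated convergence yields $E_{Q_m}[B]\to E_{\tilde Q}[B]$ and $H(Q_m|Q^E)\to H(\tilde Q|Q^E)$. **q.e.d.**

For a random variable $Z\ge0$ with mean 1, define

$$\gamma_Z(s):=\min(1,e^s)-E[\min(Z,e^s)]\in[0,1],\qquad s\in\mathbb R.$$

This equals $E[(Z-e^s)^+]$ for $s\ge0$ and $E[(e^s-Z)^+]$ for $s\le0$. For a continuous convex $\varphi:[0,\infty)\to\mathbb R$ with right derivative $\varphi'$, Taylor's formula gives

$$E[\varphi(Z)]-\varphi(1)=\int_{\mathbb R}\gamma_Z(s)\,d\big(\varphi'(e^s)\big).\tag{2.3}$$

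Writing $\gamma_Q:=\gamma_{Z^Q}$, we have in particular $H(Q|P)=\int\gamma_Q(s)\,ds$. For a measurable weight $w\ge0$, put

$$\Phi(B,w):=\sup_{Q\in\mathbb P_a}\Big(E_Q[B]-\int w(s)\gamma_Q(s)\,ds\Big).$$

Suppose that $V$ is finite and continuous on $[0,\infty)$ and that $x\mapsto V'(e^x)$ has a continuous derivative $w$. Then (2.3) turns (2.1) into

$$V_B(e^x)=V(e^x)-e^x\,\Phi\big(B,w(x+\cdot)\big).\tag{2.4}$$

The next lemma says that almost constant weights rank claims as exponential investors do. It is essential that the error in its conclusion does not grow with the size $\lambda$ of the weight.

**Lemma 7.** *Suppose that $p_\alpha(B)\le p_\alpha(B')$ for all $\alpha$, and let $\varepsilon>0$. There are $\delta>0$, $K_0\ge1$ and a finite set $\mathcal Q\subseteq\mathbb P_b$ containing $Q^E$ with the following property. If $K\ge K_0$, $\lambda\ge0$ and $w\ge0$ satisfy*

$$\int_{-K}^K|w(s)-\lambda|\,ds+\sum_{Q\in\mathcal Q}\int_{|s|>K}w(s)\gamma_Q(s)\,ds\le\delta(1+\lambda),\tag{2.5}$$

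*then $\Phi(B,w)\le\Phi(B',w)+4\varepsilon$.*

**Proof.** 1) Put $H_K(Q):=\int_{-K}^K\gamma_Q(s)\,ds$, and for a claim $A$,

$$v_K(A,\lambda):=\sup_{Q\in\mathbb P_a}\big(E_Q[A]-\lambda H_K(Q)\big),\qquad v(A,\lambda):=p_{1/\lambda}(A)-\lambda h.$$

Both are continuous in $\lambda\ge0$, and $v_K\ge v$ decreases in $K$. We claim that $v_K\to v$. For $\lambda=0$, this is (1.3).

For $\lambda>0$, let $\varphi_K$ be the convex function with $\varphi_K(1)=0$ and $\varphi_K'(e^s)=(-K)\vee s\wedge K$. Then $E[\varphi_K(Z^Q)]=H_K(Q)$ by (2.3). The tangent at $e^f$ gives $zf\le\varphi_K(z)+e^f-1$ for $z\ge0$ and $|f|\le K$. Given $G\in\mathcal G$, apply this with

$$f:=(A-G-c)/\lambda,\qquad c:=\lambda\log E\big[e^{(A-G)/\lambda}\big].$$

We obtain $v_K(A,\lambda)\le c$ for $K\ge\|f\|_\infty$. By (2.2), the infimum of $c$ over $G$ is $v(A,\lambda)$, which proves the claim. By Dini's theorem, the convergence is locally uniform in $\lambda$.

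2) Let $R\ge1$ bound $|B|$ and $|B'|$. Since $p_0(B-B')\le0$, there is $\lambda_1>0$ with $p_{1/\lambda_1}(B-B')\le\varepsilon$. Choose $\lambda_0\ge1$ with $2R\lambda_1/\lambda_0\le\varepsilon$, and then $\delta$ with $\delta(1+\lambda_0)\le\varepsilon$ and $4\delta\lambda_1\le\varepsilon$. By step 1, choose $K_0$ such that for $K\ge K_0$,

$$v_K(B,\cdot)\le v(B,\cdot)+\varepsilon\ \text{ on }[0,\lambda_0],\qquad v_K(B-B',\lambda_1)\le2\varepsilon-\lambda_1h.$$

By Lemma 6, continuity and compactness, there is a finite $\mathcal Q\subseteq\mathbb P_b$ containing $Q^E$ with

$$v(B',\lambda)\le\max_{Q\in\mathcal Q}\big(E_Q[B']-\lambda H(Q|P)\big)+\varepsilon\qquad\text{for }0\le\lambda\le\lambda_0.$$

3) Condition (2.5) implies that

$$\int w\gamma_Q\ge\lambda H_K(Q)-\delta(1+\lambda)\ \text{ on }\mathbb P_a,\qquad\int w\gamma_Q\le\lambda H(Q|P)+\delta(1+\lambda)\ \text{ on }\mathcal Q.$$

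For $\lambda\le\lambda_0$, we conclude that

$$\Phi(B,w)\le v_K(B,\lambda)+\varepsilon\le v(B,\lambda)+2\varepsilon\le v(B',\lambda)+2\varepsilon\le\Phi(B',w)+4\varepsilon.$$

For $\lambda>\lambda_0$, restrict the supremum $\Phi(B,w)$ to those $Q$ which do at least as well as $Q^E$. They satisfy $\lambda H_K(Q)\le\lambda h+2R+2\delta(1+\lambda)$, hence $H_K(Q)-h\le2R/\lambda_0+4\delta$. Therefore

$$E_Q[B-B']\le v_K(B-B',\lambda_1)+\lambda_1H_K(Q)\le2\varepsilon+\lambda_1\big(H_K(Q)-h\big)\le4\varepsilon.$$

Using the same $Q$ in $\Phi(B',w)$ completes the proof. **q.e.d.**

## 3. Proof of Theorem 3

It remains to show that 1 implies 2. Fix a regular market $M$, claims $B,B'$ satisfying 1, a bound $R\ge1$ for $|B|$ and $|B'|$, and $\varepsilon>0$. We construct markets that work with $6\varepsilon$ in place of $\varepsilon$.

Take $\delta,K_0,\mathcal Q$ from Lemma 7 and put $\gamma^*:=\sum_{Q\in\mathcal Q}\gamma_Q$. For any density $Z$,

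$$\int_0^\infty s\gamma_Z(s)\,ds\le\tfrac12E\big[Z(\log^+Z)^2\big],\qquad\int_{-\infty}^0e^{-s}\gamma_Z(s)\,ds\le E[\log^-Z].$$

Since $\mathcal Q\subseteq\mathbb P_b$, (1.2) gives $\int(1+s^++e^{-s})\gamma^*(s)\,ds<\infty$. This is our only use of regularity. Set

$$c_0:=\int_{-1}^1e^{-2|s|}E[\min(Z^E,e^s)]\,ds>0,\qquad\beta:=\tfrac14\min(\delta,c_0).$$

Fix $K\ge K_0$ so large that the measure $\nu(ds):=\beta^{-1}\gamma^*(s)I_{\{|s|>K\}}\,ds$ satisfies $\int(1+e^{-s})\,\nu(ds)\le\frac12$. Fix also $a\in(0,\frac14)$ and $b\ge1$ with

$$2R\,(3e^{-b}+2a)\le\varepsilon.\tag{3.1}$$

There is one more parameter $S\ge6$, to be chosen large below, and we put $k:=S^2$. Constants $C$ may depend on everything fixed so far, but not on $S$, on the utility function, or on the variables $x$ and $\lambda$.

**The earlier market.** $M_-$ has one period and one asset. Its price moves from $a$ to a random value $\tau\in(0,1)$ with $P[\tau\le t]=t^k$. Thus $\mathcal G(M_-)=\{\theta(\tau-a)\mid\theta\in\mathbb R\}$. For a suitable $\theta$, a density proportional to $e^{-\theta\tau}$ gives $\tau$ the mean $a$, so (1.1) holds.

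**The later market.** The measure $\rho:=\sum_{n\ge0}\nu^{*n}$ satisfies $\rho*\nu\le\rho$ and $\int(1+s^++e^{-s})\,\rho(ds)<\infty$. Let $\kappa_0(s):=\min(e^{2s},e^{-s/k})$. Multiplying $\rho*\kappa_0$ by a constant and translating it, we get a function $\kappa$ with $\int\kappa(s)\,ds=\int e^{-s}\kappa(s)\,ds=1$. It satisfies $\int|s|\kappa(s)\,ds<\infty$ and

$$e^{-r/k}\kappa(s)\le\kappa(s+r)\le e^{2r}\kappa(s)\ \text{ for }r\ge0,\qquad\kappa*\nu\le\kappa.\tag{3.2}$$

Let $X$ be a Brownian motion on $[0,1]$ in its augmented filtration under a measure $Q^+$. Let $\Lambda$ be a function of $X_1$ with density $\kappa$, and define $dP:=e^{-\Lambda}dQ^+$. This gives a market $M_\kappa$ whose only local martingale measure is $Q^+$, with finite entropy $E_{Q^+}[\Lambda]$. Let $M_0$ be the same market with $\Lambda=0$, and put $M_+:=M_\kappa\otimes M_0$. The factor $M_0$ serves only to handle nonconcave utilities.

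Now let $U$ be a concave utility function which is constant on some half-line $[y_0,\infty)$, with conjugate $V$. Define

$$u(y):=J(U(y+\cdot);M_\kappa,0).$$

In the next three lemmas, we assume that $u$ is not constant.

**Lemma 8.** *The conjugate $\bar V$ of $u$ is finite and continuous on $[0,\infty)$. The function $W(x):=\bar V'(e^x)$ has a continuous derivative $w\ge0$, and for all $x\in\mathbb R$ and $r\ge0$,*

$$e^{-2r}w(x)\le w(x+r)\le e^{r/k}w(x),\tag{3.3}$$

$$\int_{|s|>K}w(x+s)\gamma^*(s)\,ds\le\beta w(x).\tag{3.4}$$

**Proof.** The function $z\mapsto E[V(ze^\Lambda)]$ is convex, and lower semicontinuous by Fatou's lemma. By (2.1), it is therefore equal to $\bar V$. It is finite at 0, and also at some $z>0$ because $u$ is not constant. By (3.2), every translate of the $P$-density $e^{-s}\kappa(s)$ of $\Lambda$ is bounded by a multiple of that density. So $\bar V$ is finite on $[0,\infty)$, hence continuous, and $V$ is finite as well.

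The function $W_0(x):=V'(e^x)$ is nondecreasing and at least $-y_0$. Monotone convergence of difference quotients gives $W(x)=\int W_0(x+s)\kappa(s)\,ds$. By Fubini's theorem, $W$ is an indefinite integral of

$$w(x):=\int\kappa(s-x)\,dW_0(s).$$

Now (3.3) and (3.4) follow from (3.2), and (3.3) shows that $w$ is everywhere finite and continuous. **q.e.d.**

For $A\in\{B,B'\}$, put $u_A(y):=J(u(y+\cdot);M,A)$, and let $V_A$ be as in (2.1) with $\bar V$ in place of $V$. Let $I(x):=\int w(x+s)\gamma_{Q^E}(s)\,ds$. Then (2.4), (3.3) and (3.4) yield

$$-R\le e^{-x}\big(V_A(e^x)-\bar V(e^x)\big)\le R+I(x),\qquad I(x)\le Cw(x).\tag{3.5}$$

Since $V_A(0)=\bar V(0)$, the convex function $V_A$ is finite and lower semicontinuous on $[0,\infty)$. It is thus the conjugate of $u_A$. We write $W_B(x)$ for the right derivative of $V_B$ at $e^x$.

**Lemma 9.** *There is a constant $L$, independent of $S$ and $U$, such that for all $x$,*

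$$|W_B(x)-W(x)|\le C(1+w(x)),\tag{3.6}$$

$$W_B(x+L)-W_B(x-L)\ge\tfrac12c_0w(x)-2R.\tag{3.7}$$

**Proof.** Let $z=e^x$. By convexity, $W_B(x)$ lies between the difference quotients of $V_B$ over $[z/e,z]$ and over $[z,ez]$. By (3.5) and (3.3), replacing $V_B$ by $\bar V$ changes these quotients by at most $C(1+w(x))$. The quotients of $\bar V$ lie between $W(x-1)$ and $W(x+1)$, which are within $e^2w(x)$ of $W(x)$. This proves (3.6).

For (3.7), let $\zeta$ have mean 1 and take the two values $e^{\pm L}$. Then $E[\min(\zeta,e^s)]\le e^{-L}(1+e^s)$. Choose $L$ such that $e^{-L}\int_{-K}^Ke^{2|s|}(1+e^s)\,ds\le c_0/4$. By (3.3) and (3.4),

$$\begin{aligned}\int w(x+s)\gamma_\zeta(s)\,ds-I(x)&\ge\int_{-K}^Kw(x+s)\big(E[\min(Z^E,e^s)]-E[\min(\zeta,e^s)]\big)\,ds-\beta w(x)\\&\ge\tfrac12c_0w(x).\end{aligned}$$

Combining this with (2.3) for $\bar V$ and with (3.5) gives

$$E[V_B(z\zeta)]-V_B(z)\ge z\big(\tfrac12c_0w(x)-2R\big).$$

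But $\gamma_\zeta\le1$ vanishes outside $(-L,L)$. So by (2.3) for $V_B$, the left-hand side is at most $z\big(W_B(x+L)-W_B(x-L)\big)$. **q.e.d.**

The next lemma shows that an approximate supporting line of $W_B$ forces the weight to be almost constant.

**Lemma 10.** *One can choose $S$, independently of $U$, such that the following holds. If $x\in\mathbb R$ and $\lambda\ge0$ satisfy*

$$W_B(x+s+b)-W_B(x-1)\ge\lambda(s-4)\qquad\text{for }s\in\{S,-S,-2S\},\tag{3.8}$$

*then $V_{B'}(e^x)\le V_B(e^x)+4\varepsilon e^x$.*

**Proof.** We take $S$ large compared with $K$, $L$ and $b$.

1) Let $\bar w$ be the maximum of $w$ on $[x-S,x+2S]$. By (3.3) and $k=S^2$, we have $w\ge e^{-4/S}\bar w\ge\bar w/2$ on $[x-2S,x-S]$. The interval $[x-2S+b,x-S]$ contains at least $S/(4L)$ nonoverlapping intervals of length $2L$. We apply (3.7) on each of them and use the monotonicity of $W_B$ and (3.8) with $s=-2S$. This gives

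$$\frac S{4L}\Big(\frac{c_0\bar w}4-2R\Big)\le W_B(x-1)-W_B(x-2S+b)\le\lambda(2S+4).$$

Hence $\bar w\le C(1+\lambda)$.

2) For $s=\pm S$, both arguments of $W_B$ in (3.8) lie in $[x-S,x+2S]$. By step 1 and (3.6), we can replace $W_B$ by $W$, and move the arguments within that interval by at most $K+b$, at a cost of $C(1+\lambda)$. Thus

$$\frac1{S-K}\int_{x+K}^{x+S}w\ge\lambda-\frac{C(1+\lambda)}S,\qquad\frac1{S-K}\int_{x-S}^{x-K}w\le\lambda+\frac{C(1+\lambda)}S.$$

For $|s|\le K$, the right inequality in (3.3) shows that $w(x+s)$ is at least $e^{-2/S}$ times the first average and at most $e^{2/S}$ times the second. Therefore

$$|w(x+s)-\lambda|\le C(1+\lambda)/S\qquad\text{for }|s|\le K.$$

3) For large $S$, we obtain $\int_{-K}^K|w(x+s)-\lambda|\,ds\le\frac\delta2(1+\lambda)$ and $w(x)\le2(1+\lambda)$. By (3.4) and $\beta\le\delta/4$, the weight $w(x+\cdot)$ then satisfies (2.5). The assertion follows from Lemma 7 and (2.4). **q.e.d.**

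We now fix such an $S$, which completes the definition of $M_-$ and $M_+$.

**Proof of Theorem 3.** Put $N:=M_-\otimes M\otimes M_\kappa$. We first prove that

$$J(U;N,B')\le J(U;N,B-6\varepsilon)\tag{3.9}$$

for $U$ as above. If $u$ is constant, both sides agree by Lemma 5. Otherwise, choose $c\in(5\varepsilon,6\varepsilon)$ at which the concave function $u_B$ is differentiable, and define

$$f(\theta):=E\big[u_B(c+\theta(\tau-a))\big].$$

By Lemma 5, it suffices to show that

$$E\big[u_{B'}(\theta'(\tau-a))\big]\le\sup_\theta f(\theta)\qquad\text{for every }\theta'\in\mathbb R.\tag{3.10}$$

1) If $u_B'(c)=0$, then $f(0)=\sup u_B=\sup U$, and (3.10) is clear. So assume that $u_B'(c)>0$. The function $f$ is concave and bounded above. It is differentiable, by the choice of $c$ and because $\tau$ has no atoms, and $f'(0)=u_B'(c)(E[\tau]-a)>0$. Hence there are $\theta>0$ for which $f'(\theta)$ is nonnegative and arbitrarily small.

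Fix such a $\theta$. For $0<t<1$, put $y(t):=c+\theta(t-a)$ and let $Y(t)\ge0$ be the right derivative of $u_B$ at $y(t)$. The measure $m(dt):=Y(t)kt^{k-1}dt$ has finite mass $|m|$, and $\int(t-a)\,m(dt)=f'(\theta)$. Consequently,

$$m\big((\tfrac12,1)\big)\le2\int t\,m(dt)=2a|m|+2f'(\theta).\tag{3.11}$$

2) For $t\le\frac12$ and $s\in\{S,-S,-2S\}$, the point $t_s:=te^{-s/k}$ lies in $(0,1)$. A change of variables gives

$$\int_0^{1/2}Y(t_s)\,kt^{k-1}dt\le e^s|m|.$$

So the set of $t\le\frac12$ with $Y(t_s)>e^{s+b}Y(t)$ has $m$-measure at most $e^{-b}|m|$. Call $t$ *good* if $t\le\frac12$, $Y(t)>0$ and $Y(t_s)\le e^{s+b}Y(t)$ for all three values of $s$. Let $F$ be the set of all other $t$. By (3.11) and (3.1),

$$2R\,m(F)\le\varepsilon|m|+4Rf'(\theta).\tag{3.12}$$

3) For every $t$, the number $-y(t)$ is a subgradient of $V_B$ at $Y(t)$. Let $t$ be good and put $x:=\log Y(t)$ and $\lambda:=\theta t/k$. Monotonicity of subgradients gives $W_B(x-1)\le-y(t)$ and $W_B(x+s+b)\ge-y(t_s)$. Since $1-e^{-r}\ge r-r^2$ for $|r|\le1$ and $s^2\le4k$, we get

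$$W_B(x+s+b)-W_B(x-1)\ge y(t)-y(t_s)=\lambda k\big(1-e^{-s/k}\big)\ge\lambda(s-4).$$

This is (3.8), so Lemma 10 applies at all good $t$. At the other points, we use the bound $V_{B'}(z)\le V_B(z)+2Rz$, which is immediate from (2.1). Because $V_B(Y(t))=u_B(y(t))-y(t)Y(t)$, we have for all $t$ that

$$\begin{aligned}u_{B'}(\theta'(t-a))&\le V_{B'}(Y(t))+\theta'(t-a)Y(t)\\&\le u_B(y(t))+\big(4\varepsilon-c+(\theta'-\theta)(t-a)+2RI_F(t)\big)Y(t).\end{aligned}$$

Integrate this against the law of $\tau$. Using (3.12), $c>5\varepsilon$ and $\theta f'(\theta)\ge0$, we find that

$$E\big[u_{B'}(\theta'(\tau-a))\big]\le f(\theta)+(\theta'+4R)f'(\theta).$$

As $f'(\theta)$ can be taken arbitrarily small, (3.10) follows, and with it (3.9).

4) Gains and claims are bounded, so $J(U;N,A)=\sup_nJ(U(\cdot\wedge n);N,A)$ for every claim $A$. Hence (3.9) holds for all concave utility functions.

Finally, let $U$ be any utility function and $\hat U$ its least concave majorant, which is either a utility function or identically $+\infty$. The laws of the elements of $\mathcal G(M_0)$ are exactly the centered laws with bounded support. Therefore $J(U(y+\cdot);M_0,0)=J(\hat U(y+\cdot);M_0,0)=\hat U(y)$. Lemma 5 gives, for every claim $A$ in $N$,

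$$J(\hat U;N,A)\le J(U;N\otimes M_0,A)\le J(\hat U;N\otimes M_0,A)=J(\hat U;N,A).$$

Now (3.9) holds for $\hat U$, trivially so if $\hat U\equiv+\infty$. Hence $B-6\varepsilon\preceq B'$ in $N\otimes M_0=M_-\otimes M\otimes M_+$. **q.e.d.**

**Remark.** Consider the class of markets in which $\log Z^E$ has moments of all orders under both $P$ and $Q^E$. It is stable under concatenation and contains $M_-$ and $M_0$. If $M$ belongs to it, then $\int|s|^n(1+e^{-s})\,\nu(ds)<\infty$ for all $n$. This property passes to $\rho$ and $\kappa$, so $M_\kappa$ belongs to the class as well. Our proofs thus also show that the rules defined on this class and satisfying (A1)–(A3) there are exactly the mixtures (0.2).

## 4. Applications and examples

### 4.1. An axiomatic characterization of the minimal entropy martingale measure

The problem of selecting a martingale measure is the linear case of our problem. Part 1 of Theorem 2 solves it in regular markets without reference to any distance between measures.

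**Corollary 11.** *Suppose that a measure $Q_M\in\mathbb P_a$ is selected in every market $M$. Assume that $Q_{M_1\otimes M_2}$ has the marginals $Q_{M_1}$ and $Q_{M_2}$, and that $E_{Q_M}[B]\le E_{Q_M}[B']$ whenever $B\preceq B'$ in $M$. Then $Q_M=Q^E$ in every regular market. Conversely, the selection $Q^E$ has both properties.*

The measure $Q^E$ also governs nonlinear rules for small positions. Since $p_\alpha(qB)=qp_{q\alpha}(B)$ for $q>0$, Theorem 1 and dominated convergence give the following result.

**Corollary 12.** *In a regular market, every pricing rule is convex in $B$, lies between $E_{Q^E}[B]$ and $p_\infty(B)$, and satisfies*

$$\lim_{q\downarrow0}\frac{\pi(M,qB)}q=\big(1-\mu(\{\infty\})\big)E_{Q^E}[B]+\mu(\{\infty\})\,p_\infty(B).$$

### 4.2. Finite markets

The market $M_-$ has infinitely many states and offers a very favourable investment. It matters that the axioms apply to markets beyond the finite ones.

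**Example.** In a market with finitely many states, let $Q^0\in\mathbb P_e$ be the unique minimizer of the reverse entropy $H(P|Q)$, and price by $E_{Q^0}[B]$. Then (A1) is clear, and (A2) follows from the chain rule for entropy.

For (A3), take $U(y)=\log y$ for $y\ge1$ and $U(y)=y-1$ otherwise. For small $z>0$, (2.1) gives

$$V_B(z)=-1-\log z+\min_{Q\in\mathbb P_a}\big(H(P|Q)-zE_Q[B]\big),$$

and the minimum equals $H(P|Q^0)-zE_{Q^0}[B]+o(z)$. If $B\preceq B'$, then $V_B(z)\ge V_{B'}(z)$ for these $z$, so $E_{Q^0}[B]\le E_{Q^0}[B']$.

Now consider one period with equally likely price changes $-1,0,2$. The middle state has mass $1/3$ under $Q^0$ and mass $(1+3\cdot2^{-2/3})^{-1}$ under $Q^E$. The proof of part 1 of Theorem 2 uses its hypothesis only for a coin toss. So this rule satisfies the axioms on finite markets, but has no extension, linear or not, to a pricing rule on all markets.

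### 4.3. Is regularity needed?

We do not know whether the exponents in (1.2) are optimal. However, (1.1) alone is not enough.

**Proposition 13.** *There are a pricing rule $\pi^*$, a market $M$ and a claim $B$ with $\pi^*(M,B)<p_0(M,B)$. In particular, $\pi^*$ is not given by (0.2) on all markets.*

**Proof.** 1) Put $w_n(s):=1+\min(s^+/n^3,n)$ and $\Phi_n(M,B,x):=\Phi(B,w_n(x+\cdot))$. Fix a free ultrafilter on $\mathbb N$, and define $\pi^*(M,B)$ as the limit along it of the bounded sequence

$$\Phi_n(M,B,0)-\Phi_n(M,0,0).$$

Axiom (A1) is clear. The convex function $V_n$ with $V_n(1)=0$ and $V_n'(e^x)=\int_0^xw_n(s)\,ds$ is the conjugate of a concave utility function which is bounded above. So (A3) follows from (2.1) and (2.4).

For (A2), combine Lemma 5 with (2.1) and (2.4) to get

$$\Phi_n(M_1\otimes M_2,B_1+B_2,0)=\sup_{Q\in\mathbb P_a(M_1)}\Big(E_Q[B_1]-\int w_n\gamma_Q+E_Q\big[\Phi_n(M_2,B_2,\log Z^Q)\big]\Big).$$

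Let $C$ now denote constants independent of $n$ and $x$. Since $1\le w_n\le n+1$, we have $|\Phi_n(M_i,B_i,x)|\le Cn$. Comparison with $Q^E$ then shows that the above supremum, and those defining $\Phi_n(M_i,B_i,x)$, can be restricted to measures with entropy at most $Cn$. Because $w_n$ has Lipschitz constant $n^{-3}$, this yields

$$|\Phi_n(M_2,B_2,x)-\Phi_n(M_2,B_2,0)|\le Cn^{-2}|x|.$$

Moreover, $E_Q[|\log Z^Q|]\le H(Q|P)+1\le Cn$ for the relevant $Q$. Thus $\Phi_n(\cdot,\cdot,0)$ is additive up to an error of order $1/n$, and (A2) follows.

2) In the market $M$, a fair coin is tossed first. After tails, one trades in $M_0$. After heads, one trades in a market built like $M_\kappa$, where $\Lambda$ is now a translated Pareto variable with $E_{Q^+}[e^{-\Lambda}]=1$ and $Q^+[\Lambda>s]\sim s^{-9/8}$.

The set $\mathbb P_a$ consists of the measures $Q_q$, $0\le q\le1$, with density $2qe^\Lambda$ on heads and $2(1-q)$ on tails. All of them have finite entropy. For $s\ge0$,

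$$\gamma_{Q_q}(s)\ge\frac q2\,Q^+[\Lambda\ge s-\log q].$$

As $w_n\ge n$ on $[n^4,\infty)$, the penalty $\int w_n\gamma_{Q_q}$ grows at least like $n^{1/2}$, uniformly in $q\ge q_0$ for any fixed $q_0>0$. For $q=0$, it stays bounded.

Take $B:=I_{\{\text{heads}\}}$. For large $n$, only $q\le q_0$ matters in $\Phi_n(M,B,0)$ and $\Phi_n(M,0,0)$, so their difference lies in $[0,q_0]$. Hence $\pi^*(M,B)=0$, whereas $p_0(M,B)=Q^E[\text{heads}]>0$. **q.e.d.**
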